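\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hL}{\widehat{\Lambda}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\QML}{\mathrm{QML}}
\newcommand{\OP}{O_{\mathrm P}}
\newcommand{\oP}{o_{\mathrm P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{\textsc{\large A short proof of the asymptotic equivalence of\\ Principal Components and Quasi Maximum Likelihood\\ in large approximate factor models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

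\begin{document}
\maketitle

\begin{abstract}
The main theorem of Barigozzi (2023) concerns an approximate factor model for $n$ time series of length $T$. It states that the loadings estimated by Principal Components and by Gaussian Quasi Maximum Likelihood, with a full idiosyncratic covariance matrix, differ by $\OP(1/n)$. We give an elementary and self-contained proof. The Principal Component loadings are eigenvectors of the covariance matrix fitted by the likelihood, and the theorem follows on multiplying this eigenvector equation by each of the two loading matrices. For the original estimator, which can exist only if $n\le T$, the bound holds uniformly over the series. The same argument applies on a larger parameter space, where a maximizer exists whatever the relative size of $n$ and $T$. Examples show that the parameter space cannot be left unspecified.

\medskip
\noindent\textit{Keywords:} Approximate factor model; Principal Components; Quasi Maximum Likelihood.
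\end{abstract}

\section{Introduction}

Large panels of economic and financial time series are often summarized by a few latent factors. For $n$ series observed over $T$ periods, the model is
\begin{equation}\label{eq:model}
x_{it}=\lambda_i'F_t+\xi_{it},\qquad i=1,\ldots,n,\quad t=1,\ldots,T,
\end{equation}
where the loadings $\lambda_i$ and the factors $F_t$ are unobserved vectors of dimension $r$. Following Chamberlain and Rothschild (1983), the model is called approximate when the idiosyncratic terms $\xi_{it}$ may be weakly correlated.

The loadings are usually estimated by Principal Components (PC), as in Stock and Watson (2002) and Bai (2003), or by Quasi Maximum Likelihood (QML), as in Bai and Li (2012, 2016). Barigozzi (2023, Theorem 3) connects the two methods. When the likelihood has a full idiosyncratic covariance matrix, the two estimators differ by $\OP(1/n)$, both on average over the series and for each given series. The asymptotic theory of PC can then be transferred to QML.

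In this paper we give a short proof of that theorem (see Theorem \ref{th:main} and Corollary \ref{cor:source}). Let $\hL$ be the PC estimator, let $\hM=\hL'\hL$, and let $L$ and $\Gamma$ be the QML estimators of the loadings and of the idiosyncratic covariance matrix. Our starting point is
\begin{equation}\label{eq:key}
(LL'+\Gamma)\hL=\hL\hM .
\end{equation}
For Barigozzi's estimator this is immediate, because $LL'+\Gamma$ is the sample covariance matrix. Multiplying \eqref{eq:key} by $L'$ shows that the off-diagonal entries of the $r\times r$ matrix $H=L'\hL\hM^{-1}$ are $O(1/n)$. Multiplying it by $\hL'$ shows that the diagonal entries are $\pm1+O(1/n)$. Both parts of the theorem are then read off \eqref{eq:key}. We need no eigenvector perturbation theorem and no convergence rate for the PC estimator.

The original argument passes to singular value decompositions, introduces two auxiliary loss functions, and deduces that their minimizers are close because the losses are close. It then treats single rows with the help of separate lemmas on sample eigenvectors. Our proof dispenses with all these steps, and thereby avoids two gaps. The second loss can be made zero at every unit vector, so it does not single out the eigenvectors. The bounds invoked for single rows are not sufficient (see Proposition \ref{prop:ex}(b)).

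The theorem also needs a parameter space, since it is false for an arbitrary unrestricted maximizer. Barigozzi (2023) supplies one inside the proof, by requiring the parameter values to satisfy the assumptions of the model. We retain only two consequences of those bounds. This covers the original estimator, and it also gives a maximizer when $n>T$, where the original one does not exist.

Several ingredients are known. The closeness of loadings and principal components in the population goes back to Chamberlain and Rothschild (1983) and Schneeweiss and Mathes (1995). Matrices like $H$ are used to compare the PC estimator with the true parameters by Bai (2003), Bai and Ng (2013), and Barigozzi (2023, Proposition B.6). We use this device to compare the two estimators directly, so that no sampling error enters the comparison. The closest result to our row-wise bound is the deterministic $\ell_\infty$ perturbation theorem of Fan, Wang, and Zhong (2018, Theorem 2.2). We do not use it, since here one substitution suffices. Finally, constrained Gaussian likelihoods are maximized by keeping the sample eigenvectors and adjusting the eigenvalues in Tipping and Bishop (1999) and Won et al.\ (2013), and Proposition \ref{prop:qml} follows that idea.

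Section \ref{sec:model} lists the assumptions. Sections \ref{sec:pc} and \ref{sec:qml} define the two estimators, Section \ref{sec:main} states their equivalence, and Section \ref{sec:conc} concludes. The proofs are in Appendix \ref{app:main}, and the one lemma they rely on is in Appendix \ref{app:lem}.

\section{Model and Assumptions}\label{sec:model}

In matrix form, \eqref{eq:model} reads $X=F\Lambda'+\Xi$. Here $X$ and $\Xi$ are $T\times n$ with rows $x_t'$ and $\xi_t'$, $F$ is $T\times r$ with rows $F_t'=(F_{1t},\ldots,F_{rt})$, and $\Lambda$ is $n\times r$ with rows $\lambda_i'$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_i$ for the $i$th coordinate vector of the appropriate dimension. A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$. The eigenvalues of a symmetric $n\times n$ matrix are $\mu_1(\cdot)\ge\cdots\ge\mu_n(\cdot)$, and Weyl's inequality is $\mu_n(B)\le\mu_j(A+B)-\mu_j(A)\le\mu_1(B)$. Limits are taken as $n,T\to\infty$, with no relation between the two.

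The numbering of the assumptions is that of Barigozzi (2023). We keep only the parts that we use.

\begin{ass}[\textsc{common component}]\label{a:common}
The integer $r$ is fixed and $\E\|F_t\|^2$ is bounded. The loadings are non-random, $\|\lambda_i\|\le M_\Lambda$ for all $i$, and $n^{-1}\Lambda'\Lambda$ converges to a positive definite matrix $\Sigma_\Lambda$.
\end{ass}

\begin{ass}[\textsc{idiosyncratic component}]\label{a:idio}
There are finite constants $C_\xi'$, $M_\xi$, $K_\xi$, $M_{ij}$, and $\rho\in[0,1)$ such that, for all $i,j,s,t,T$:
\begin{itemize}
\item[(a)] $\E\xi_t=0$, and $\Gamma^\xi=\E[\xi_t\xi_t']$ has diagonal entries at most $C_\xi'$;
\item[(b)] $|\E[\xi_{it}\xi_{js}]|\le\rho^{|t-s|}M_{ij}$ and $\sum_{j\ne i}M_{ij}\le M_\xi$;
\item[(c)] $\operatorname{Var}\big(T^{-1}\sum_{t=1}^T\xi_{it}\xi_{jt}\big)\le K_\xi/T$.
\end{itemize}
\end{ass}

\begin{ass}[\textsc{independence}]\label{a:ind}
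$F$ and $\Xi$ are independent.
\end{ass}

\begin{ass}[\textsc{distinct eigenvalues}]\label{a:gap}
The eigenvalues of $\Sigma_\Lambda$ are distinct.
\end{ass}

\begin{ass}[\textsc{identification}]\label{a:id}
$\Lambda'\Lambda$ is diagonal with entries in decreasing order, and $T^{-1}F'F=I_r$.
\end{ass}

\begin{ass}[\textsc{signs}]\label{a:sign}
For each $k=1,\ldots,r$, either (a) $\lambda_{1k}>0$, or (b) $F_{k1}>0$.
\end{ass}

\begin{rem}
Assumptions \ref{a:idio}(c) and \ref{a:gap} are worded differently in Barigozzi (2023). We state them in the form in which that paper interprets them, in the comments that follow them, and uses them in its proofs. The normalization in Assumption \ref{a:id} may make $\Lambda$ and $F$ depend on $n$ and $T$. In that case Assumption \ref{a:sign} means that the positive quantity stays bounded away from zero in probability. We do not need $\Gamma^\xi$ to be positive definite.
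\end{rem}

\section{Principal Component Analysis}\label{sec:pc}

Let $S=T^{-1}X'X$ have eigenvalues $\hmu_1\ge\cdots\ge\hmu_n$ and orthonormal eigenvectors $v_1,\ldots,v_n$. Put $\hM=\diag(\hmu_1,\ldots,\hmu_r)$ and $\hV=(v_1\cdots v_r)$. The PC estimator is $\hL=\hV\hM^{1/2}$, with rows $\hl_i'$. It satisfies
\begin{equation}\label{eq:pc}
S\hL=\hL\hM,\qquad \hL'\hL=\hM .
\end{equation}

We fix the column signs of every estimator $L$ of the loadings, including $\hL$, in accordance with Assumption \ref{a:sign}. Let $a_k=e_1$ in case (a) and $a_k=x_1/n$ in case (b). We require
\begin{equation}\label{eq:sign}
a_k'Le_k\ge0,\qquad k=1,\ldots,r .
\end{equation}
When $L'L$ is diagonal, this says that the estimate of $\lambda_{1k}$, or the least squares estimate of $F_{k1}$, is non-negative.

The following crude facts are all the probability that the main proof needs.

\begin{prop}\label{prop:pc}
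Under Assumptions \ref{a:common} through \ref{a:sign}:
\begin{itemize}
\item[(a)] $n^{-1}\hM=\Sigma_\Lambda+\oP(1)$ and $\hmu_{r+1}=\oP(n)$;
\item[(b)] $\|\hl_i\|=\OP(1)$ for each given $i$;
\item[(c)] $a_k'\hL e_k$ is bounded away from zero in probability, for $k=1,\ldots,r$.
\end{itemize}
\end{prop}

\section{Quasi Maximum Likelihood}\label{sec:qml}

Let $L$ be an $n\times r$ matrix with rows $l_i'$, and let $\Gamma$ be an $n\times n$ positive definite matrix. As in Assumption \ref{a:id}, we always take $L'L$ to be diagonal with non-increasing entries. The Gaussian quasi-log-likelihood is
\begin{equation}\label{eq:lik}
\ell(L,\Gamma)=-\frac T2\Big\{\log\det(LL'+\Gamma)+\tr\big[S(LL'+\Gamma)^{-1}\big]\Big\}.
\end{equation}

The estimator in Barigozzi (2023, proof of Theorem 3) has two defining properties. First, it is a global maximizer of \eqref{eq:lik}. As is classical for the Gaussian likelihood, this means
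\begin{equation}\label{eq:fit}
LL'+\Gamma=S .
\end{equation}
Second, it obeys the assumptions made on the true parameters. In particular, by Assumptions \ref{a:common} and \ref{a:idio}, there is a constant $K$ such that
\begin{equation}\label{eq:bounds}
\max_i\|l_i\|\le K,\qquad \max_i\sum_{j=1}^n|\Gamma_{ij}|\le K .
\end{equation}
Equation \eqref{eq:fit} forces $S$ to be nonsingular, and hence $n\le T$.

To treat all $n$ and $T$, we relax \eqref{eq:bounds}. Fix constants $C>0$ and $c\in[0,C]$, and let $\Theta$ be the set of pairs $(L,\Gamma)$ as above such that
\begin{gather}
c\le\mu_n(\Gamma)\le\mu_1(\Gamma)\le C,\label{eq:spec}\\
\|e_i'\Gamma L\|\le C(1+\|l_i\|),\qquad i=1,\ldots,n.\label{eq:row}
\end{gather}
A \emph{QML estimator} $\hL^{\QML}$, with rows $\hl_i^{\QML\prime}$, is the matrix $L$ of any maximizer of \eqref{eq:lik} over $\Theta$, with signs fixed by \eqref{eq:sign}. Changing column signs affects neither $\ell$ nor membership of $\Theta$.

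This definition includes the original one. Indeed, \eqref{eq:bounds} gives $\|\Gamma\|\le K$ and $\|e_i'\Gamma L\|\le K^2$. A global maximizer satisfying \eqref{eq:bounds} is therefore a maximizer over $\Theta$ with $c=0$ and $C=\max(K,K^2)$.

Under \eqref{eq:fit}, equation \eqref{eq:key} is just \eqref{eq:pc}. The next result shows that \eqref{eq:key} remains true when \eqref{eq:fit} fails. It is needed only for the extension beyond the original estimator.

\begin{prop}\label{prop:qml}
Suppose that $\hmu_r>\max(C,\hmu_{r+1})$. Then $\ell$ has a maximizer over $\Theta$ if and only if $c>0$ or $S$ is nonsingular. For every maximizer $(L,\Gamma)$, the $r$ largest eigenvalues of $LL'+\Gamma$ are $\hmu_1,\ldots,\hmu_r$, and \eqref{eq:key} holds.
\end{prop}

By Proposition \ref{prop:pc}(a), if $c>0$ then a QML estimator exists with probability tending to one, whatever the relative size of $n$ and $T$.

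\section{The PC and QML loadings agree at rate $n$}\label{sec:main}

\begin{theorem}\label{th:main}
Under Assumptions \ref{a:common} through \ref{a:sign}, there is a constant $\kappa$ such that, with probability tending to one, every QML estimator satisfies
\begin{equation}\label{eq:main}
\|\hL^{\QML}-\hL\|\le\frac{\kappa}{\sqrt n},\qquad
\|\hl_i^{\QML}-\hl_i\|\le\frac{\kappa\,(1+\|\hl_i\|)}{n},\quad i=1,\ldots,n .
\end{equation}
In particular, as $n,T\to\infty$:
\begin{itemize}
\item[(a)] $n\|n^{-1/2}(\hL^{\QML}-\hL)\|=\OP(1)$;
\item[(b)] $n\|\hl_i^{\QML}-\hl_i\|=\OP(1)$ for each given $i$.
\end{itemize}
\end{theorem}

Theorem 3 of Barigozzi (2023) is a special case, and its part (b) becomes uniform in $i$.

\begin{cor}\label{cor:source}
Under Assumptions \ref{a:common} through \ref{a:sign}, let $\hL^{\QML}$ be the loading matrix of a global maximizer of \eqref{eq:lik} that satisfies \eqref{eq:sign} and \eqref{eq:bounds}, with $K$ constant or merely $\OP(1)$. Then (a) and (b) of Theorem \ref{th:main} hold, and moreover $n\max_{i\le n}\|\hl_i^{\QML}-\hl_i\|=\OP(1)$.
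\end{cor}

The next proposition explains the choice of $\Theta$.

\begin{prop}\label{prop:ex}
Let $r=1$ and $\lambda_i=1$ for all $i$. Let the $F_t$ be uniform on $\{-1,1\}$ and the $\xi_{it}$ be standard normal, all mutually independent.
\begin{itemize}
\item[(a)] If \eqref{eq:spec} and \eqref{eq:row} are both dropped, then for $n\le T$ there is a global maximizer that violates both parts of Theorem \ref{th:main}.
\item[(b)] If only \eqref{eq:row} is dropped, with $c=1/4$ and $C=2$, then along some sequence $n,T\to\infty$ there is a maximizer with bounded loadings that violates Theorem \ref{th:main}(b).
\item[(c)] Along some sequence $n,T\to\infty$, no estimator $L$ with $\max_i\|l_i\|$ bounded by a constant satisfies Theorem \ref{th:main}(a).
\end{itemize}
\end{prop}

\begin{rem}
The model in Proposition \ref{prop:ex} satisfies all the hypotheses of Barigozzi (2023, Theorem 3) as printed. Part (a) shows that the bounds imposed on the estimator in the original proof must be counted as part of the statement. One might instead give up \eqref{eq:fit} and maximize \eqref{eq:lik} with \eqref{eq:bounds} as binding constraints. Part (c) shows that the theorem would then be false without a condition linking $n$ and $T$. We make no further claim about that variant.
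\end{rem}

\section{Concluding remarks}\label{sec:conc}

The equivalence of PC and QML is a deterministic property of equation \eqref{eq:key}, in which $\Gamma$ is bounded while $\hM$ is of order $n$. Probability serves only to separate the leading sample eigenvalues, to bound a given row of $\hL$, and to align the signs. This explains why $T$ does not appear in the rate.

Our results concern the likelihood with a full idiosyncratic covariance matrix. If $\Gamma$ is restricted to be diagonal, as in Bai and Li (2012, 2016) and Barigozzi (2023, Corollary 2(a)), neither \eqref{eq:fit} nor \eqref{eq:key} need hold. That estimator requires a separate analysis.

\begin{thebibliography}{99}

\bibitem{bai03} Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.

\bibitem{baili12} Bai, J. and K. Li (2012). Statistical analysis of factor models of high dimension. \emph{The Annals of Statistics} 40, 436--465.

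\bibitem{baili16} Bai, J. and K. Li (2016). Maximum likelihood estimation and inference for approximate factor models of high dimension. \emph{The Review of Economics and Statistics} 98, 298--309.

\bibitem{baing13} Bai, J. and S. Ng (2013). Principal components estimation and identification of static factors. \emph{Journal of Econometrics} 176, 18--29.

\bibitem{bar23} Barigozzi, M. (2023). Asymptotic equivalence of Principal Components and Quasi Maximum Likelihood estimators in large approximate factor models. arXiv:2307.09864. Numbering refers to the version of June 2024.

\bibitem{bl06} Borwein, J. M. and A. S. Lewis (2006). \emph{Convex Analysis and Nonlinear Optimization} (2nd ed.). Springer.

\bibitem{cr83} Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica} 51, 1281--1304.

\bibitem{fwz18} Fan, J., W. Wang, and Y. Zhong (2018). An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation. \emph{Journal of Machine Learning Research} 18. arXiv:1603.03516.

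\bibitem{sm95} Schneeweiss, H. and H. Mathes (1995). Factor analysis and principal components. \emph{Journal of Multivariate Analysis} 55, 105--124.

\bibitem{sw02} Stock, J. H. and M. W. Watson (2002). Forecasting using principal components from a large number of predictors. \emph{Journal of the American Statistical Association} 97, 1167--1179.

\bibitem{th75} Theobald, C. M. (1975). An inequality for the trace of the product of two symmetric matrices. \emph{Mathematical Proceedings of the Cambridge Philosophical Society} 77, 265--267.

\bibitem{tb99} Tipping, M. E. and C. M. Bishop (1999). Probabilistic principal component analysis. \emph{Journal of the Royal Statistical Society, Series B} 61, 611--622.

\bibitem{won13} Won, J.-H., J. Lim, S.-J. Kim, and B. Rajaratnam (2013). Condition-number-regularized covariance estimation. \emph{Journal of the Royal Statistical Society, Series B} 75, 427--450.

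\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proof of main results}\label{app:main}

Lemma \ref{lem:key}, in Appendix \ref{app:lem}, does not depend on this appendix and can be read first.

\subsection{Proof of Proposition \ref{prop:pc}}\label{app:pc}

Put $G=\Xi'\Xi/T$ and $U=\Xi'F/T$. Since $F'F=TI_r$,
\[
S=\Lambda\Lambda'+E,\qquad E=\Lambda U'+U\Lambda'+G .
\]
By Assumption \ref{a:idio}, $\|\Gamma^\xi\|\le C_\xi'+M_\xi$, and for every $i$
\[
\E\|Ge_i\|^2=\sum_{j=1}^n\big\{(\Gamma^\xi_{ji})^2+\operatorname{Var}(G_{ji})\big\}\le\|\Gamma^\xi\|^2+\frac{nK_\xi}{T}.
\]
Thus $\|Ge_1\|=\oP(\sqrt n)$. Summing over $i$ gives $\|G\|=\oP(n)$, and so $\|U\|\le\|G\|^{1/2}=\oP(\sqrt n)$. The covariance matrix $\Omega$ of $(\xi_{11},\ldots,\xi_{1T})'$ has norm at most $M_{11}(1+\rho)/(1-\rho)$. By independence,
\[
\E\|U'e_1\|^2=T^{-2}\,\E\tr(F'\Omega F)\le r\|\Omega\|/T\to0 .
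\]
As $\|\Lambda\|=O(\sqrt n)$ and $\|\lambda_1\|\le M_\Lambda$, we conclude that
\begin{equation}\label{eq:E}
\|E\|=\oP(n),\qquad \|Ee_1\|=\oP(\sqrt n).
\end{equation}
Part (a) follows from Weyl's inequality. Part (b) follows from $\|\hl_i\|^2\le S_{ii}\le2M_\Lambda^2+2G_{ii}$ and $\E G_{ii}\le C_\xi'$.

For part (c), apply Lemma \ref{lem:key} to \eqref{eq:pc}, with $A=\Lambda$ and $P=\hL$. By \eqref{eq:E}, there is a sign matrix $J$ with $\|\hL-\Lambda J\|=\oP(\sqrt n)$. Since $\|\hL\hM^{-1}\|=\OP(n^{-1/2})$, the first row of \eqref{eq:lem} also gives $\hl_1=J\lambda_1+\oP(1)$.

Recall that $a_k'\hL e_k\ge0$. Under Assumption \ref{a:sign}(a), it therefore equals $\lambda_{1k}+\oP(1)$. Under Assumption \ref{a:sign}(b), we use $\|x_1\|=\OP(\sqrt n)$ and $\E\|\Lambda'\xi_1\|^2=\tr(\Lambda'\Gamma^\xi\Lambda)=O(n)$ to get
\[
a_k'\hL e_k=|n^{-1}x_1'\Lambda e_k|+\oP(1)=(\Sigma_\Lambda)_{kk}F_{k1}+\oP(1).
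\]
This proves part (c). \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:qml}}

We use the following classical trace inequality (Theobald, 1975; Borwein and Lewis, 2006, Theorem 1.2.1). For symmetric $A$ and $B$, $\tr(AB)\le\sum_j\mu_j(A)\mu_j(B)$. Equality holds if and only if one orthogonal matrix diagonalizes both, with the eigenvalues of each in non-increasing order.

Take $(L,\Gamma)\in\Theta$, and let $\Sigma=LL'+\Gamma$ have eigenvalues $\nu_1\ge\cdots\ge\nu_n>0$. By Weyl's inequality, $\nu_j\in[c,C]$ for $j>r$. Suppose that $c>0$ or $S$ is nonsingular, and define the positive numbers
\[
\nu_j^*=\hmu_j\quad(j\le r),\qquad \nu_j^*=\min\{C,\max(c,\hmu_j)\}\quad(j>r).
\]
The function $\nu\mapsto\log\nu+\mu/\nu$ is strictly decreasing for $\nu<\mu$ and strictly increasing for $\nu>\mu$. This fact and the trace inequality for $S$ and $-\Sigma^{-1}$ give
\begin{equation}\label{eq:lower}
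-\frac2T\,\ell(L,\Gamma)\ \ge\ \sum_{j=1}^n\Big(\log\nu_j+\frac{\hmu_j}{\nu_j}\Big)\ \ge\ \sum_{j=1}^n\Big(\log\nu_j^*+\frac{\hmu_j}{\nu_j^*}\Big).
\end{equation}
The last value is attained at
\[
L_*=\hV(\hM-CI_r)^{1/2},\qquad \Gamma_*=C\hV\hV'+\sum_{j>r}\nu_j^*v_jv_j' .
\]
This pair satisfies \eqref{eq:spec}, and it satisfies \eqref{eq:row} because $\Gamma_*L_*=CL_*$. So it is a maximizer over $\Theta$.

Every maximizer must then give equality twice in \eqref{eq:lower}. Hence $\nu_j=\nu_j^*$ for all $j$, and $\Sigma$ and $S$ share an ordered basis of eigenvectors. In particular, they coincide on the span of its first $r$ vectors. Since $\hmu_r>\hmu_{r+1}$, this span is the column space of $\hL$, and \eqref{eq:key} follows from \eqref{eq:pc}.

Finally, suppose that $c=0$ and $\hmu_n=0$. The pair $(L_*,\Gamma_*)$ built with $c'\in(0,C]$ in place of $c$ lies in $\Theta$, and its log-likelihood tends to $+\infty$ as $c'\downarrow0$. So no maximizer exists. \hfill$\Box$

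\subsection{Proof of Theorem \ref{th:main}}

Let $\delta$ be as in Lemma \ref{lem:key}. We work on the event
\[
\|n^{-1}\hM-\Sigma_\Lambda\|\le\delta/2,\qquad \hmu_r>\max(C,\hmu_{r+1}),
\]
whose probability tends to one by Proposition \ref{prop:pc}(a). The constants in $O(\cdot)$ below depend only on $r$, $\Sigma_\Lambda$, and $C$.

Let $(L,\Gamma)$ be any maximizer satisfying \eqref{eq:sign}. By Proposition \ref{prop:qml}, or directly by \eqref{eq:fit} for the original estimator, \eqref{eq:key} holds and $\hM$ contains the $r$ largest eigenvalues of $LL'+\Gamma$. Weyl's inequality gives $\|L'L-\hM\|\le C$. For large $n$, Lemma \ref{lem:key} therefore applies with $A=L$, $P=\hL$, and $E=\Gamma$. It yields a sign matrix $J$ such that $\Delta=\hL-LJ$ satisfies
\begin{equation}\label{eq:Delta}
\Delta=LR+\Gamma\hL\hM^{-1},\qquad \|R\|=O(n^{-1}),\qquad \|\Delta\|=O(n^{-1/2}).
\end{equation}

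Substitute $\hL=LJ+\Delta$ on the right of the first equation and take the $i$th row. By \eqref{eq:row},
\begin{equation}\label{eq:Deltarow}
\|e_i'\Delta\|\le\|l_i\|\,\|R\|+\frac{\|e_i'\Gamma L\|+C\|\Delta\|}{\hmu_r}
=O\Big(\frac{1+\|l_i\|}{n}\Big)=O\Big(\frac{1+\|\hl_i\|}{n}\Big),
\end{equation}
where the last step uses $\|l_i\|\le\|\hl_i\|+\|\Delta\|$.

It remains to remove $J$. If $J_{kk}=-1$, then \eqref{eq:sign} gives
\[
a_k'\hL e_k\le a_k'(\hL+L)e_k=a_k'\Delta e_k\le\|a_k\|\,O(n^{-1/2}).
\]
The two ends of this chain do not depend on the maximizer. Since $\|a_k\|=\OP(1)$, Proposition \ref{prop:pc}(c) shows that the inequality between them has probability tending to zero. So, with probability tending to one, $J=I_r$ for every maximizer.

Now \eqref{eq:Delta} and \eqref{eq:Deltarow} give \eqref{eq:main}. Part (a) is immediate, and part (b) follows from Proposition \ref{prop:pc}(b). \hfill$\Box$

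\subsection{Proof of Corollary \ref{cor:source}}

For constant $K$, we saw in Section \ref{sec:qml} that the estimator maximizes $\ell$ over $\Theta$ with $c=0$ and $C=\max(K,K^2)$. So \eqref{eq:main} applies. Its first bound gives $\max_i\|\hl_i\|\le K+\kappa$, and then its second bound is uniform in $i$. If $K=\OP(1)$, apply this on the event $\{K\le K_0\}$, whose probability can be made arbitrarily close to one by the choice of the constant $K_0$. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:ex}}

For part (a), if $n\le T$ then $S$ is almost surely positive definite, and so is $S-\hL\hL'/4$. The pair $(\hL/2,\,S-\hL\hL'/4)$ satisfies \eqref{eq:fit} and is thus a global maximizer. It violates both parts of the theorem, because $n^{-1/2}\|\hL\|$ and $\hl_1$ tend to one in probability by Appendix \ref{app:pc}.

For part (b), take $U$ and $G$ as in Appendix \ref{app:pc} and put
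\[
L_0=\Lambda+U,\qquad L_1=L_0+\frac{e_1}{4\sqrt n},\qquad \Gamma_j=S-L_jL_j',\quad j=0,1 .
\]
Then $\Gamma_0=G-UU'$. For fixed $n$, the law of large numbers gives $U\to0$ and $G\to I_n$ as $T\to\infty$. We can therefore let $T$ grow so fast with $n$ that $\|U\|+\|\Gamma_0-I_n\|=\oP(1)$. Moreover,
\[
\|\Gamma_1-\Gamma_0\|\le\frac{\|L_0\|}{2\sqrt n}+\frac1{16n}=\frac12+\oP(1).
\]
With probability tending to one, both pairs satisfy \eqref{eq:sign}, \eqref{eq:fit}, and \eqref{eq:spec}, and all their loadings lie in $[0,2]$. Their first loadings differ by $1/(4\sqrt n)$, so these cannot both be within $\OP(1/n)$ of $\hl_1$.

For part (c), the singular value decomposition of $X$ gives $\hL=X'u/\sqrt T$ for some unit vector $u\in\mathbb R^T$. Given $F$, the columns of $X$ are independent $\mathcal N(F,I_T)$ vectors. Choose $n=n_T$ so large that, with probability at least $1-1/T$, each of the points $T^2e_1,\ldots,T^2e_T$ is within distance one of some column of $X$. On this event, pick $t$ with $|u_t|\ge T^{-1/2}$, and let column $i$ be within distance one of $T^2e_t$. Then
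\[
|\hl_i|\ge(T^{3/2}-1)/\sqrt T\ge T-1 .
\]
Hence $\|L-\hL\|\ge T-1-K$ whenever $\max_i\|l_i\|\le K$, whereas Theorem \ref{th:main}(a) requires this norm to tend to zero. \hfill$\Box$

\section{Auxiliary lemma}\label{app:lem}

By Assumptions \ref{a:common}, \ref{a:gap}, and \ref{a:id}, $\Sigma_\Lambda$ is diagonal with distinct positive entries. Let $3\delta>0$ be the smallest distance between two of the numbers $0,(\Sigma_\Lambda)_{11},\ldots,(\Sigma_\Lambda)_{rr}$.

\begin{lem}\label{lem:key}
Let $A$ and $P$ be $n\times r$ matrices such that $D=A'A$ and $M=P'P$ are diagonal, with $\|n^{-1}D-\Sigma_\Lambda\|\le\delta$ and $\|n^{-1}M-\Sigma_\Lambda\|\le\delta$. Suppose that
\[
(AA'+E)P=PM,\qquad \varepsilon=\|E\|/n\le1 .
\]
Then there are a sign matrix $J$ and an $r\times r$ matrix $R$ such that
\begin{equation}\label{eq:lem}
P-AJ=AR+EPM^{-1},\qquad \|R\|=O(\varepsilon),\qquad \|P-AJ\|=O(\varepsilon\sqrt n),
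\end{equation}
with constants depending only on $r$ and $\Sigma_\Lambda$.
\end{lem}

\begin{proof}
Put $W=PM^{-1}$ and $H=A'W$. Then $\|A\|=O(\sqrt n)$ and $\|W\|=\|M^{-1}\|^{1/2}=O(n^{-1/2})$. The hypothesis reads
\begin{equation}\label{eq:H}
P=AH+EW .
\end{equation}
Multiply \eqref{eq:H} on the left by $A'$, and then by $W'$. Since $A'P=HM$ and $W'P=I_r$,
\[
HM-DH=A'EW=O(n\varepsilon),\qquad I_r-H'H=W'EW=O(\varepsilon).
\]
The $(j,k)$ entry of $HM-DH$ is $(M_{kk}-D_{jj})H_{jk}$, and $|M_{kk}-D_{jj}|\ge\delta n$ for $j\ne k$. Hence $H_{jk}=O(\varepsilon)$ for $j\ne k$. The diagonal of the second identity then gives $H_{kk}^2=1+O(\varepsilon)$.

Let $J_{kk}=1$ if $H_{kk}\ge0$, and $J_{kk}=-1$ otherwise. Then $|H_{kk}-J_{kk}|\le|H_{kk}^2-1|$, so $R=H-J$ is $O(\varepsilon)$. Inserting $H=J+R$ in \eqref{eq:H} gives the identity in \eqref{eq:lem}, and
\[
\|P-AJ\|\le\|A\|\,\|R\|+\|E\|\,\|W\|=O(\varepsilon\sqrt n).\qedhere
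\]
\end{proof}

\end{document}
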